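\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\dcol}{d_{\mathsf{col}}}
\newcommand{\dcon}{d_{\mathsf{con}}}
\newcommand{\bcon}{\beta_{\mathsf{con}}}
\newcommand{\lM}{\underline{M}}
\newcommand{\uM}{\overline{M}}

\begin{document}

\title{\LARGE\bf A Short Proof of Prescribed Performance for\\
2-D Unicycle Platoons under Limited Visual Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the camera-based protocol of Verginis, Bechlioulis,
Dimarogonas and Kyriakopoulos for a platoon of kinematic unicycles. Their
theorem assumes a leader with bounded velocities, cameras with an angle of
view below $180^{\circ}$, and initial and desired configurations that respect
the collision and connectivity constraints. It asserts that, for any positive
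gains, the distance and heading errors stay inside prescribed envelopes and
the closed loop signals are bounded. We prove the full theorem from a single
scalar identity. Each linear velocity, and each angular velocity multiplied by
its performance function, obeys a first-order lag equation, and is therefore a
weighted average of quantities already known to be bounded. The proof needs no
Lyapunov function and no analysis of errors that approach their envelopes, and
it yields explicit bounds on the control inputs.
\end{abstract}

\section{Introduction}

A vehicle that follows another by means of a camera must stay far enough away
to avoid a collision, and yet close enough and well enough aligned to keep its
predecessor in sight. Verginis, Bechlioulis, Dimarogonas and Kyriakopoulos
\cite{source} showed that a whole platoon of unicycles can meet these
requirements, with a prescribed rate of convergence and a prescribed final
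accuracy, using only distance and bearing measurements. Their design belongs
to prescribed performance control \cite{ppc}, a close relative of funnel
control \cite{funnel}. Related designs cover uncertain longitudinal dynamics
\cite{oneD} and workspaces with obstacles \cite{obstacles}.

The usual analysis of such schemes applies Lyapunov functions to
logarithmically transformed errors \cite{ppc,oneD}. In \cite{source} this is
done in two different ways. For the distances, one supposes that some
normalized errors tend to their bounds, selects the first such vehicle, and
derives a contradiction from a scalar Lyapunov function. For the headings, a
second Lyapunov function is differentiated along the stacked dynamics of the
platoon, the result is estimated in norm, and the logarithm is inverted.

Funnel control offers another route, the barrier argument. One chooses a
margin from the envelope, checks that the error is pushed back inside this
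margin, and obtains a contradiction from a crossing time. A brief recent
version, for a single fully actuated system under a different feedback, is
\cite[Theorem 1]{euler}. For longitudinal platoons, Berger and Besselink
\cite{cruise} propagate margins along the string by induction, and Trakas,
Bechlioulis and Berger \cite{linkwise} bound each speed in terms of its
initial value and the past speeds of the predecessor. These two works also
concern other models and controllers.

In this paper, we keep the protocol of \cite{source} and differentiate the
control inputs themselves. The idea is modeled on a classical property of the
constant time headway policy \cite{headway}: on a line, the spacing rule
$d_i=\mathrm{const}+hv_i$ gives $h\dot v_i=v_{i-1}-v_i$, so each speed is a
running average of the preceding one. We observe that the protocol of
\cite{source} obeys an equation of the same form, with a time-varying rate,
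for steering as well as for speed. The size of the rate is irrelevant to an
average, so the singularity of the feedback never has to be estimated. From
\cite{source} we retain the use of a maximal solution and the order of the
estimates (front to back, distances before headings). The contributions are
the following:

\begin{itemize}
\item We prove Theorem 1 of \cite{source}, under its own hypotheses, by one
scalar computation that serves all distance and heading errors. The only
outside facts used are local existence and uniqueness for differential
equations and the variation of constants formula.

\item The same computation gives explicit bounds on the linear and angular
velocities, in which the gains appear only through the initial inputs. These
bounds are uniform in time, though not in the length of the platoon.
\end{itemize}

Section \ref{sec:problem} describes the model. Section \ref{sec:design}
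recalls the protocol and proves the theorem. Section \ref{sec:example}
evaluates the bounds in an example, and Section \ref{sec:conclusions}
concludes.

\section{Problem Statement}\label{sec:problem}

The setting is that of \cite{source}. A leader, indexed by $0$, and $N$
followers move according to
\begin{equation}\label{eq:model}
\dot x_i=v_i\cos\varphi_i,\quad \dot y_i=v_i\sin\varphi_i,\quad
\dot\varphi_i=\omega_i .
\end{equation}
The leader's velocities $v_0(t)$, $\omega_0(t)$ are bounded and measurable.
Equations that contain them are understood to hold almost everywhere. Follower
$i$ measures the distance $d_i$ and the bearing $\beta_i\in(-\pi,\pi]$ of its
predecessor, defined by
\begin{equation}\label{eq:polar}
\begin{bmatrix}x_{i-1}-x_i\\ y_{i-1}-y_i\end{bmatrix}
=d_i\begin{bmatrix}\cos(\varphi_i+\beta_i)\\
\sin(\varphi_i+\beta_i)\end{bmatrix}.
\end{equation}
Its task is to bring $d_i$ close to a desired value $d_{i,des}$ and $\beta_i$
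close to zero, subject to the collision and connectivity constraints
\begin{equation}\label{eq:constraints}
\dcol<d_i<\dcon,\qquad |\beta_i|<\bcon .
\end{equation}
The constants satisfy
\begin{equation}\label{eq:constants}
0<\dcol<d_{i,des}<\dcon,\qquad 0<\bcon<\tfrac{\pi}{2}.
\end{equation}
The degenerate case $\dcol=0$ is covered in Remark \ref{rem:scope}.

\textbf{Assumption A1.} At $t=0$, the inequalities (\ref{eq:constraints}) hold
for $i=1,\dots,N$.

The distance and heading errors are $e_{d_i}=d_i-d_{i,des}$ and
$e_{\beta_i}=\beta_i$. Put $\gamma_i=\varphi_i-\varphi_{i-1}$. Resolving the
derivative of (\ref{eq:polar}) along and across the line of sight gives
\begin{equation}\label{eq:errors}
\begin{aligned}
\dot e_{d_i}&=-v_i\cos\beta_i+v_{i-1}\cos(\gamma_i+\beta_i),\\
\dot e_{\beta_i}&=-\omega_i+
\frac{v_i\sin\beta_i-v_{i-1}\sin(\gamma_i+\beta_i)}{d_i}.
\end{aligned}
\end{equation}

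\section{Control Design}\label{sec:design}

Throughout, $j\in\{d,\beta\}$ and $i\in\{1,\dots,N\}$. Prescribed performance
is the requirement that
\begin{equation}\label{eq:envelope}
-\lM_{j_i}\rho_{j_i}(t)<e_{j_i}(t)<\uM_{j_i}\rho_{j_i}(t)
\end{equation}
for all $j$, $i$ and $t\ge0$. Here
\begin{equation}\label{eq:M}
\begin{gathered}
\lM_{d_i}=d_{i,des}-\dcol,\qquad \uM_{d_i}=\dcon-d_{i,des},\\
\lM_{\beta_i}=\uM_{\beta_i}=\bcon,
\end{gathered}
\end{equation}
and, with $M_{j_i}=\max\{\lM_{j_i},\uM_{j_i}\}$, the performance functions are
\begin{equation}\label{eq:rho}
\rho_{j_i}(t)=\Bigl(1-\frac{\rho_{j,\infty}}{M_{j_i}}\Bigr)e^{-l_jt}
+\frac{\rho_{j,\infty}}{M_{j_i}} .
\end{equation}
As in \cite{source} they are decreasing, with $l_j>0$ and
$0<\rho_{j,\infty}<M_{j_i}$. Hence
\begin{equation}\label{eq:rhobounds}
\frac{\rho_{j,\infty}}{M_{j_i}}\le\rho_{j_i}(t)\le\rho_{j_i}(0)=1,\qquad
|\dot\rho_{j_i}(t)|\le l_j .
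\end{equation}
In particular, (\ref{eq:envelope}) implies (\ref{eq:constraints}), and at
$t=0$ it is exactly Assumption A1.

\subsection{Decentralized Control Protocol}

The protocol of \cite{source} can be written one vehicle at a time.

\textbf{Step I.} \textit{Fix the envelopes (\ref{eq:M}), (\ref{eq:rho}) and
any gains $k_{j_i}>0$. On the interval $I_{j_i}=(-\lM_{j_i},\uM_{j_i})$ define}
\begin{equation}\label{eq:eps}
\begin{aligned}
\varepsilon_{j_i}(\xi)&=\ln\frac{1+\xi/\lM_{j_i}}{1-\xi/\uM_{j_i}},\\
r_{j_i}(\xi)&=\varepsilon_{j_i}'(\xi)
=\frac{1}{\lM_{j_i}+\xi}+\frac{1}{\uM_{j_i}-\xi},
\end{aligned}
\end{equation}
\textit{and set $G_{d_i}=k_{d_i}\varepsilon_{d_i}$ and
$G_{\beta_i}=k_{\beta_i}r_{\beta_i}\varepsilon_{\beta_i}$.}

\textbf{Step II.} \textit{With the normalized errors
$\xi_{j_i}=e_{j_i}/\rho_{j_i}(t)$, apply}
\begin{equation}\label{eq:protocol}
v_i=G_{d_i}(\xi_{d_i}),\qquad
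\omega_i=\frac{G_{\beta_i}(\xi_{\beta_i})}{\rho_{\beta_i}(t)} .
\end{equation}

\begin{remark}\label{rem:G}
Each $G=G_{j_i}$ is smooth on $I_{j_i}$, has $G'>0$, and satisfies
$|G|\to\infty$ at both endpoints. For $G_{d_i}$ this is read off from
(\ref{eq:eps}). For $G_{\beta_i}$ we have
$r=2\bcon/(\bcon^2-\xi^2)\ge2/\bcon$, which gives the divergence. Moreover,
$r'$ and $\varepsilon$ both have the sign of $\xi$, so
$(r\varepsilon)'=r^2+r'\varepsilon>0$. The proof below uses no other property
of $G$.
\end{remark}

\subsection{Stability Analysis}

The following is Theorem 1 of \cite{source}, with explicit input bounds added.

\begin{theorem}\label{thm:main}
Suppose that the leader's velocities are bounded and that
(\ref{eq:constants}) and Assumption A1 hold. Then the platoon (\ref{eq:model})
under the protocol (\ref{eq:protocol}) has a unique solution on $[0,\infty)$.
This solution satisfies (\ref{eq:envelope}), and hence
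(\ref{eq:constraints}), for all $t\ge0$, and the closed loop signals
$e_{j_i}$, $\xi_{j_i}$, $\varepsilon_{j_i}(\xi_{j_i})$, $r_{j_i}(\xi_{j_i})$,
$v_i$, $\omega_i$ are bounded. More precisely, $|v_i|\le V_i$ and
$\rho_{\beta_i}|\omega_i|\le W_i$, where $V_0=\sup_{t\ge0}|v_0(t)|$ and
\begin{align}
V_i&=\max\Bigl\{|v_i(0)|,\ \frac{V_{i-1}+l_dM_{d_i}}{\cos\bcon}\Bigr\},
\label{eq:V}\\
W_i&=\max\Bigl\{|\omega_i(0)|,\ \frac{V_i+V_{i-1}}{\dcol}
+l_\beta\bcon\Bigr\}.\label{eq:W}
\end{align}
\end{theorem}

\begin{proof}
\textit{Phase A (local solution).} Let $q\in\mathbb{R}^{3N}$ collect the
followers' positions and orientations, and let $\Omega$ be the relatively open
set of pairs $(t,q)\in[0,\infty)\times\mathbb{R}^{3N}$ at which all the
inequalities (\ref{eq:envelope}) hold. On $\Omega$ the closed loop vector field
is continuous, and locally Lipschitz in $q$. Since $(0,q(0))\in\Omega$, the
Picard--Lindel\"of theorem gives a unique maximal solution in $\Omega$, defined
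on an interval $[0,\tau)$. We work on this interval, where
(\ref{eq:constraints}) holds and $|\xi_{j_i}|\le M_{j_i}$.

\textit{Phase B (averaging).} Fix any one of the $2N$ errors, drop its
subscripts, and put $z=G(\xi)$, a locally Lipschitz function of time. By
(\ref{eq:errors}) and (\ref{eq:protocol}), $\dot e=-az+f$, where
\[
\begin{array}{c|c|c|c}
e & z & a & \text{bound on }|f|\\ \hline
e_{d_i} & v_i & \cos\beta_i\ge\cos\bcon & |v_{i-1}|\\[2pt]
e_{\beta_i} & \rho_{\beta_i}\omega_i & 1/\rho_{\beta_i}\ge1 &
(|v_i|+|v_{i-1}|)/\dcol
\end{array}
\]
Since $\rho\dot\xi=\dot e-\dot\rho\xi$, the chain rule gives
\begin{equation}\label{eq:lag}
\dot z=\lambda(w-z),\quad \lambda=\frac{aG'(\xi)}{\rho}>0,\quad
w=\frac{f-\dot\rho\xi}{a}.
\end{equation}
The rate $\lambda$ is continuous. With $\Lambda(t)=\int_0^t\lambda(s)\,ds$,
variation of constants yields
\begin{equation}\label{eq:average}
z(t)=e^{-\Lambda(t)}z(0)
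+\int_0^t\lambda(s)e^{\Lambda(s)-\Lambda(t)}w(s)\,ds .
\end{equation}
The weights are positive, and their total is
$e^{-\Lambda(t)}+(1-e^{-\Lambda(t)})=1$. As $|\dot\rho\xi|\le lM$, it follows
that
\begin{equation}\label{eq:max}
|z(t)|\le\max\Bigl\{|z(0)|,\ \sup_{[0,\tau)}\frac{|f|+lM}{a}\Bigr\}.
\end{equation}
Applying (\ref{eq:max}) to the first row of the table, for $i=1,\dots,N$ in
turn, gives $|v_i|\le V_i$. Applying it to the second row then gives
$\rho_{\beta_i}|\omega_i|\le W_i$.

Thus every $G(\xi)$ is bounded on $[0,\tau)$. By Remark \ref{rem:G}, every
$\xi_{j_i}$ stays in a compact subinterval of $I_{j_i}$, so by
(\ref{eq:rhobounds}) all the listed signals are bounded, and so is $\dot q$.
If $\tau$ were finite, $(t,q(t))$ would therefore converge to a point of
$\Omega$ as $t\uparrow\tau$, and the solution could be continued from that
point. Hence $\tau=\infty$.
\end{proof}

\begin{remark}\label{rem:scope}
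The signals listed in Theorem \ref{thm:main} are the errors and controller
signals that are bounded in \cite{source}. The absolute coordinates $q$ are
not among them, because the leader may drive arbitrarily far or turn forever.
The theorem also holds for $\dcol=0$. Indeed, the bounds $|v_i|\le V_i$ do not
use $\dcol>0$, and they give $\xi_{d_i}\ge-m_i$ for some
$m_i\in[0,d_{i,des})$. Then $d_i\ge d_{i,des}-m_i>0$, and this number replaces
$\dcol$ in the table and in (\ref{eq:W}).
\end{remark}

\begin{remark}\label{rem:steady}
Although the theorem does not require it, (\ref{eq:average}) also gives the
steady state estimate
\begin{equation}\label{eq:steady}
\limsup_{t\to\infty}|v_i(t)|\le
\frac{\limsup_{t\to\infty}|v_0(t)|}{(\cos\rho_{\beta,\infty})^{i}} .
\end{equation}
For a distance error, $\lambda\ge k_{d_i}\cos\bcon/(\dcon-\dcol)$, so
$\Lambda(t)\to\infty$. The total weight that (\ref{eq:average}) assigns to
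$z(0)$ and to a fixed interval $[0,T]$ is $e^{\Lambda(T)-\Lambda(t)}$, which
tends to zero. Hence $\limsup|v_i|\le\limsup|w|$. By (\ref{eq:envelope}),
\[
|w|\le\frac{|v_{i-1}|+M_{d_i}|\dot\rho_{d_i}|}{\cos(\bcon\rho_{\beta_i})},
\]
where $\dot\rho_{d_i}\to0$ and $\bcon\rho_{\beta_i}\to\rho_{\beta,\infty}$.
Induction on $i$ proves (\ref{eq:steady}).
\end{remark}

\section{Numerical Example}\label{sec:example}

To indicate the size of the speed bounds, we evaluate them for the parameters
simulated in \cite{source}: $N=7$, $\bcon=45^\circ$,
$\rho_{\beta,\infty}=1.15^\circ$, $l_d=0.5\,\mathrm{s}^{-1}$ and
$M_{d_i}=1.25\,\mathrm{m}$. If the vehicles start at their desired distances,
then $v_i(0)=0$, and (\ref{eq:V}) becomes $V_i=\sqrt2\,(V_{i-1}+0.625)$ in
$\mathrm{m/s}$, whatever the gains. Thus $V_7<11.4\,V_0+22.1$. This bound is
large because it allows every predecessor to sit at the edge of the field of
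view at all times. In contrast, (\ref{eq:steady}) shows that, from any initial
state satisfying Assumption A1, $\limsup|v_7|\le1.0015\,V_0$.

\section{Conclusions}\label{sec:conclusions}

Under the protocol of \cite{source}, the signals $v_i$ and
$\rho_{\beta_i}\omega_i$ satisfy the lag equation (\ref{eq:lag}). Given a
leader with bounded velocities, the conditions (\ref{eq:constants}) and an
admissible initial state, they are therefore bounded one after another.
Prescribed performance, collision avoidance between successive vehicles and
connectivity follow from these bounds. The induction relies on the
predecessor-following architecture and on velocities being the control inputs.
Bidirectional platoons and second-order vehicle dynamics are not treated here.

\begin{thebibliography}{9}

\bibitem{source}
C.~K. Verginis, C.~P. Bechlioulis, D.~V. Dimarogonas, and K.~J. Kyriakopoulos,
``Decentralized 2-D control of vehicular platoons under limited visual
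feedback,'' arXiv:1702.03097, 2017.

\bibitem{ppc}
C.~P. Bechlioulis and G.~A. Rovithakis, ``A low-complexity global
approximation-free control scheme with prescribed performance for unknown pure
feedback systems,'' \emph{Automatica}, vol.~50, no.~4, pp. 1217--1226, 2014.

\bibitem{funnel}
A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with prescribed
transient behaviour,'' \emph{ESAIM: Control, Optimisation and Calculus of
Variations}, vol.~7, pp. 471--493, 2002.

\bibitem{oneD}
C.~K. Verginis, C.~P. Bechlioulis, D.~V. Dimarogonas, and K.~J. Kyriakopoulos,
``Robust distributed control protocols for large vehicular platoons with
prescribed transient and steady state performance,'' arXiv:1701.06438, 2017.

\bibitem{obstacles}
C.~P. Bechlioulis, P.~Vlantis, and K.~J. Kyriakopoulos, ``Coordination of
multiple robotic vehicles in obstacle-cluttered environments,''
\emph{Robotics}, vol.~10, no.~2, art.~75, 2021.

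\bibitem{euler}
T.~Berger, H.~Gernandt, and P.~Mitra, ``Euler time-discretization of
funnel-controlled dynamics,'' arXiv:2610.27185, 2026.

\bibitem{cruise}
T.~Berger and B.~Besselink, ``String stability and guaranteed safety via funnel
cruise control for vehicle platoons,'' arXiv:2405.07262, 2024.

\bibitem{linkwise}
P.~S. Trakas, C.~P. Bechlioulis, and T.~Berger, ``Safe platooning under input
constraints with link-wise velocity string stability,'' arXiv:2610.39964, 2026.

\bibitem{headway}
P.~A. Ioannou and C.~C. Chien, ``Autonomous intelligent cruise control,''
\emph{IEEE Transactions on Vehicular Technology}, vol.~42, no.~4,
pp. 657--672, 1993.

\end{thebibliography}

\end{document}
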